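\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{result}[theorem]{Result}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LWE}{\ensuremath{\mathsf{LWE}}}
\newcommand{\PAC}{\ensuremath{\mathsf{PAC}}}
\newcommand{\DNF}{\ensuremath{\mathsf{DNF}}}
\newcommand{\AC}{\ensuremath{\mathsf{AC}}}
\newcommand{\AND}{\ensuremath{\mathsf{AND}}}
\newcommand{\OR}{\ensuremath{\mathsf{OR}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}

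\title{Nearly tight hardness of learning constant-depth circuits\\ via exact rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to learn $\AC^0$ circuits from noise-free, uniformly random classical examples. Assuming that learning with errors ($\LWE$) with polynomial modulus is exponentially hard, we show the following.
\begin{enumerate}
\item For every fixed $d\ge 2$, learning depth-$d$ circuits of size $n$ takes time $\exp(\Omega((\log n/\log\log n)^d))$. The Linial--Mansour--Nisan algorithm runs in time $\exp(O(\log^d n))$, so it is optimal at every depth, up to powers of $\log\log n$ in the exponent.
\item Quantum examples give a superpolynomial speedup at every such depth. In particular, the recent $n^{O(\log n\log\log n)}$-time quantum learner for depth-$3$ circuits has no analogue that uses classical examples.
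\end{enumerate}
The reductions themselves are unconditional. For instance, such an analogue would solve $m$-dimensional $\LWE$ in time $2^{\widetilde O(m^{2/3})}$.

Our main tool is an \emph{exact rounding} theorem. We construct a subset of $\Z_q$ such that random invertible affine maps carry any short error distribution to exactly the uniform distribution on the subset, or on its complement. This replaces the noise in one inner product by a deterministic function of that inner product, and the modulus does not depend on the number of samples.
\end{abstract}

\newpage
{\small\tableofcontents}
\newpage

\section{Introduction}

\paragraph{Learning circuits from random examples.}
Linial, Mansour and Nisan~\cite{LMN} showed that constant-depth circuits can be learned under the uniform distribution by estimating their low-degree Fourier coefficients. With the sharper Fourier bounds of~\cite{Bop,Tal}, their algorithm learns depth-$d$, size-$s$ circuits on $n$ bits to constant error in time $n^{O(\log^{d-1}s)}$. For polynomial size this is $\exp(O(\log^d n))$. Kharitonov~\cite{Kha} gave cryptographic evidence that time $\exp((\log n)^{\Omega(d)})$ is necessary. That bound does not identify the power of the logarithm, and it says nothing about small depths such as $3$. This leaves the question
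\begin{quote}\centering
\emph{Is the low-degree algorithm essentially optimal at every depth?}
\end{quote}

\paragraph{The value of quantum examples.}
A learner that receives its examples in superposition can do better than every known learner that receives classical examples. Bshouty and Jackson~\cite{BJ} learn $\DNF$ formulas in polynomial time in this model. Arunachalam, Dutt, Gheorghiu and de Oliveira~\cite{ADGO} learn polynomial-size depth-$3$ circuits in time $n^{O(\log n\log\log n)}$, whereas the classical bound is $n^{O(\log^2n)}$. They point out that matching their running time with classical examples is open. Their comparison is with the best \emph{known} classical algorithm, so we ask
\begin{quote}\centering
\emph{Are quantum examples necessary for learning depth-$3$ circuits this fast?}
\end{quote}

\subsection{Main results}
We answer both questions affirmatively, assuming the hardness of $\LWE$~\cite{Reg}. We write $\LWE_m$ for the problem in dimension $m$ with Gaussian noise and a fixed polynomial modulus (see Section~\ref{sec:lwe}). The best algorithms we know of for it, classical or quantum, take time $2^{\Theta(m)}$. All our lower bounds allow improper learners. They also apply to quantum computers that receive classical examples, if $\LWE$ is assumed hard for quantum computers.

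\paragraph{Hardness at every depth.}
Our main result reduces $\LWE$ to noise-free learning under the uniform distribution.

\begin{result}\label{res:main}
Fix $d\ge2$ and $0<\varepsilon<1/2$. If $\LWE_m$ requires time $2^{\Omega(m)}$, then learning depth-$d$, size-$n$ circuits on $n$ bits to error $\varepsilon$ from uniform classical examples requires time
$$\exp\Big(\Omega\big((\log n/\log\log n)^{d}\big)\Big).$$
\end{result}
Theorem~\ref{thm:main} gives the formal statement, for a general size $s$. Theorem~\ref{thm:agn} gives a nearly tight bound for agnostically learning $\DNF$s, which is the other main problem of~\cite{ADGO}.

\paragraph{Separating classical and quantum examples.}
With quantum examples, time $\exp(O(\log^{d-1}n\cdot\log\log n))$ suffices at depth $d$. Up to $\log\log n$ factors in the exponent, quantum examples therefore save at least one full layer of depth. A superpolynomial separation already follows from subexponential hardness.

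\begin{result}\label{res:sep}
If depth-$3$, size-$n$ circuits can be learned from uniform classical examples in time $n^{O(\log n\log\log n)}$, then $\LWE_m$ can be solved in time $2^{O(m^{2/3}\log^3m)}$. More generally, if $\LWE_m$ requires time $2^{\Omega(m^\beta)}$ for some $\beta>1-1/d$, then quantum examples give a superpolynomial speedup for learning depth-$d$ circuits.
\end{result}
We prove this in Section~\ref{sec:relate}. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{Classical examples}} & \textbf{Quantum examples}\\
\cline{2-4}
 & \emph{Upper bound} & \emph{Lower bound (this work)} & \emph{Upper bound}\\
\hline
$\PAC$ depth-$3$ & $n^{O(\log^2 n)}$ \cite{LMN,Tal} & $n^{\widetilde\Omega(\log^2n)}$ & $n^{\widetilde O(\log n)}$ \cite{ADGO}\\
\hline
$\PAC$ depth-$d$ & $n^{O(\log^{d-1} n)}$ \cite{LMN,Tal} & $n^{\widetilde\Omega(\log^{d-1}n)}$ & $n^{\widetilde O(\log^{d-2} n)}$ \cite{BJ,Tal}\\
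\hline
Agnostic $\DNF$ & $n^{O(\log n\log\frac1\varepsilon)}$ \cite{KKMS} & $n^{\widetilde\Omega(\log n\log\frac1\varepsilon)}$ & $n^{\widetilde O(\log\frac1\varepsilon)}$ \cite{ADGO}\\
\hline
\end{tabular}
\caption{Learning size-$n$ circuits under the uniform distribution. Tildes hide powers of $\log\log n$, and the lower bounds assume exponential hardness of $\LWE$. In the last row $1/n\le\varepsilon\le(\log n)^{-C}$ for a constant $C$, and the quantum entry refers to the phase-state model of~\cite{ADGO}.}
\label{tab}
\end{table}

\paragraph{Exact rounding.}
Both results rest on the following unconditional statement.

\begin{result}\label{res:round}
For every $R\ge1$ and every prime $q\ge(10R)^{36}$ there is an explicit set $\varnothing\ne F\subsetneq\Z_q$ with the following property. For every random variable $e$ supported on $R+1$ consecutive integers, there is a random pair $(a,b)\in\Z_q^*\times\Z_q$, independent of $e$, such that $ae+b$ is exactly uniform on $F$. The same holds for the complement of $F$.
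\end{result}
The formal statement is Theorem~\ref{thm:round}. It implies that the bits $\one_F(x_0+\langle w,x'\rangle)$, for uniform $(x_0,x')$ and a secret $w$, look like independent biased coins under $\LWE$ with polynomial modulus. No bound on the number of samples has to be fixed in advance.

\subsection{Prior works and conceptual challenges}
We explain why existing approaches do not reach these bounds.

\subsubsection{In learning theory}

\textbf{\emph{1. Pseudorandom functions:}} The lower bounds of Kharitonov~\cite{Kha} and of Arunachalam, Grilo and Sundaram~\cite{AGS} hold even against membership queries. With queries, depth $d$ can be learned in time $\exp(O(\log^{d-1}n\log\log n))$~\cite{KM,Tal}. No argument of this kind can give Result~\ref{res:main}.

\medskip\noindent
\textbf{\emph{2. Local generators:}} Applebaum and Raykov~\cite{AR} and Daniely and Vardi~\cite{DV} prove hardness of learning depth-$3$ circuits from uniform examples, under assumptions about local functions. Their bounds do not exceed $n^{O(\log n)}$, which is below the running time of~\cite{ADGO}.

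\medskip\noindent
\textbf{\emph{3. Juntas:}} A polynomial-size depth-$d$ circuit can compute a parity of about $\log^{d-1}n$ unknown variables. This gives the expected lower bound against statistical query algorithms, as in~\cite{BFJKMR}, but Gaussian elimination learns such a parity. The juntas of Blum, Furst, Kearns and Lipton~\cite{BFKL} resist this attack, but their hardness is an assumption in its own right. Recently, Vardi~\cite{Var} derived hardness of $\PAC$ learning juntas and decision trees from subexponential $\LWE$. Polynomial-size decision trees are learnable in time $n^{O(\log n)}$~\cite{EH}, and a general junta on $\omega(\log n)$ variables has no polynomial-size circuit. To go further we need a hard function with much more structure.

\subsubsection{In cryptography}
Learning with rounding~\cite{BPR} replaces the noise in $\LWE$ by rounding to an interval. The reductions in~\cite{BPR,AKPW,BGMRR} need a modulus that grows with the number of samples. Our learners use about $\exp(\log^dn)$ samples, and arithmetic modulo so large a number does not fit in a depth-$d$ circuit of size $n$.

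The closest work to our rounding theorem is that of Qian~\cite{Qia}, which obtains a polynomial modulus with no predetermined sample bound. We use two ideas that appear there. One is to transport the noise to the uniform distribution on a level set by random affine maps. The other is to calibrate the probabilities of these maps with a Neumann series. That construction rounds a block of at least $q$ inner products together, and its transport error is any fixed inverse polynomial.

\paragraph{Our contributions.}
The classical and quantum exponents differ by a single factor of $\log n$, which is about $m^{1/d}$ in terms of the $\LWE$ dimension. An overhead of $q$ inner products per label would erase this gap. We also need the error per sample to be exponentially small in $m$. We therefore construct a rounding that uses \emph{one} inner product and has \emph{no} error.

\subsection{Technical overview}

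\subsubsection{Exact rounding}
\paragraph{High-level idea.}
Suppose we have random vectors $x$ on which a secret linear form takes a small value $e$. Scaling and shifting $x$ changes this value to $ae+b$, for $a\neq0$ and $b$ of our choice. To produce a noise-free example with label $1$, we need $ae+b$ to be uniform on $F$. The set $F$ must therefore be evenly covered by arithmetic progressions that lie inside it. An interval fails for Gaussian noise, because its endpoints are reached only through the tails of the noise.

We add thin, equally spaced \emph{stripes} to the interval. The stripes cover both of its ends and continue around the cycle $\Z_q$. A point near an end of the interval is then covered by progressions that hop from stripe to stripe. The sequence of stripes has two ends of its own, but they lie deep inside the interval, where progressions with shorter steps are available. Where the two structures overlap, each must leave room for the other. It can do so because a progression with a random step rarely hits a sparse set.

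\paragraph{What remains?}
This construction covers $F$ uniformly only up to an inverse-polynomial error. To remove the error, we write a point mass approximately as a \emph{signed} combination of scaled and shifted copies of the noise. This gives an approximate inverse of the covering map, and a Neumann series turns it into an exact one. The resulting correction is smaller than the original weights, so all weights stay nonnegative.

\subsubsection{Hardness of learning}
The hard function applies $\one_F$ to a sum of about $k$ elements of $\Z_q$ that are hidden among $n^{\Omega(1)}$ others. Their positions carry $\Theta(k\log n)$ bits of entropy, which is enough to embed $\LWE$ in dimension $m\approx k\log n/\log q$. A depth-$d$ circuit of size $n$ can compute any predicate of a sum of $k\approx(\log n/\log q)^{d-1}$ elements. Exact rounding lets us take $\log q=O(\log\log n)$, and so $m\approx(\log n/\log\log n)^d$.

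\subsection{Outlook}
\textbf{Related works.} Hardness of $\LWE$ with low-entropy or sparse secrets is known~\cite{GKPV,GVV}. We include a short proof of the version we need, because we must know the resulting noise distribution exactly. It uses a reduction of Alperin-Sheriff and Peikert~\cite{AP}. Chen, Fatehpuria, Patel and Servedio~\cite{CFPS} study depth-$3$ circuits in the distribution-free setting, where the known running times are exponential.

\medskip\noindent\textbf{Open questions.}
\begin{enumerate}
\item \textbf{\emph{The exact exponent}}: Can the factor $(\log\log n)^d$ between the upper and lower bounds be removed?
\item \textbf{\emph{The quantum side}}: We prove no lower bound for learning from quantum examples. Does $\LWE$ imply that they save at most one layer at every depth?
\item \textbf{\emph{Smaller moduli}}: We did not optimize the exponent $36$. How small can $q$ be in Result~\ref{res:round}?
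\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$. Throughout, $q$ is prime and $\Z_q^*=\Z_q\setminus\{0\}$. The indicator of a set $F$ is $\one_F$, and $\delta_0$ is the point mass at $0$. Convolution on $\Z$ or $\Z_q$ is $(f*g)(v)=\sum_yf(y)g(v-y)$, so $\|f*g\|_\infty\le\|f\|_1\|g\|_\infty$. If $e$ has distribution $\nu$, then $\nu_a$ denotes the distribution of $ae$. The \emph{advantage} of a distinguisher is the difference between its two acceptance probabilities.

\subsection{Concept classes}
Circuits consist of unbounded fan-in $\AND$ and $\OR$ gates applied to variables and their negations. Size is the number of gates. We write $\AC^0_d(n,s)$ for the functions on $n$ bits that have circuits of depth at most $d$ and size at most $s$. Constants in asymptotic notation may depend on $d$.

\subsection{Learning models}
A classical example for $f:\{0,1\}^n\to\{0,1\}$ is a pair $(x,f(x))$ with $x$ uniform. A quantum example is the state $2^{-n/2}\sum_x|x,f(x)\rangle$. An algorithm \emph{$\varepsilon$-learns} a class in time $T$ if, for every $f$ in the class, with probability at least $2/3$ it outputs a hypothesis $h$ with $\Pr_x[h(x)\ne f(x)]\le\varepsilon$. The bound $T$ covers the running time, the number of examples and the time to evaluate $h$. We always take $T\ge n$.

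An \emph{agnostic} learner receives pairs $(x,y)$ from an arbitrary distribution in which $x$ is uniform. Its error must be at most $\varepsilon$ plus the smallest error of a function in the class.

\subsection{Learning with errors}\label{sec:lwe}
For a dimension $m$, let $q$ be a prime in $[m^{110},2m^{110}]$. Let $\chi$ be a distribution on the integers in $[-m^2,m^2]$ whose probabilities are given as binary fractions of $\poly(m)$ bits. Our reductions work for every such $\chi$, and $m$ is always assumed sufficiently large.

An $\LWE$ sample with secret $w\in\Z_q^m$ is a pair $(c,\langle c,w\rangle+e)$, where $c\in\Z_q^m$ is uniform and $e\sim\chi$. To \emph{solve $\LWE_m$} is to tell a source of such samples from a source of uniform pairs, with error probability at most $1/10$ for every $w$.

For the hardness assumption we take $\chi$ to be a rounded Gaussian of standard deviation $m$. Truncating it and rounding its probabilities changes it by only $2^{-\Omega(m^2)}$.

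\begin{assumption}[$\beta$-hardness, for $0<\beta\le1$]\label{ass}
There is $c>0$ such that, for all large $m$, no circuit of size $2^{cm^\beta}$ solves $\LWE_m$.
\end{assumption}
These parameters lie in the range where Regev~\cite{Reg} relates $\LWE$ to worst-case lattice problems with polynomial approximation factors. We do not use that connection in our proofs.

\begin{fact}\label{fact:amp}
If a time-$T$ algorithm distinguishes $\LWE$ samples with a uniformly random secret from uniform pairs with advantage at least $\Delta$ in absolute value, then $\LWE_m$ can be solved in time $\poly(T,m,1/\Delta)$.
\end{fact}
\begin{proof}
Adding $\langle c,w'\rangle$ to the second component of each sample shifts the secret by $w'$. Run the algorithm $O(1/\Delta^2)$ times, each time on new samples and with a new uniform $w'$. Compare its acceptance frequency with its acceptance frequency on self-generated uniform pairs.
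\end{proof}

\section{Exact rounding}
In this section we prove the following theorem.

\begin{theorem}[Exact rounding]\label{thm:round}
Let $R\ge1$ be an integer and let $q\ge(10R)^{36}$ be prime. There is a set $F\subseteq\Z_q$, computable in time $\poly(q)$, with $0\in F$ and $|F|\le q/(2R)$, such that the following holds. Put $F_1=F$ and $F_0=\Z_q\setminus F$. For every distribution $\nu$ supported on $R+1$ consecutive integers and each $y\in\{0,1\}$, there is a distribution $W_y$ on $\Z_q^*\times\Z_q$ such that
$$(a,b)\sim W_y\text{ and }e\sim\nu\text{ independent}\quad\Longrightarrow\quad ae+b\text{ is uniform on }F_y.$$
If $\nu$ is rational, then $W_0$ and $W_1$ can be computed in time polynomial in $q$ and the bit length of $\nu$.
\end{theorem}

A translation of $\nu$ can be absorbed into $b$. For the proof we may therefore assume that $0$ is a most likely value of $\nu$. Then $\nu$ is supported on $[-R,R]$ and $1/\nu(0)\le R+1\le2R$. We set
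$$\gamma=\frac1{100R^3}.$$

\subsection{Useful definitions and lemmas}
The first definition describes a way of recovering a point mass from scaled copies of the noise.

\begin{definition}
A \emph{resolving pair} is a finitely supported random pair $(a,\kappa)$, with $a\in\Z_q^*$ and $\kappa:\Z_q\to\mathbb R$, such that $\|\kappa\|_1\le4R^2$ always and
$$\big\|\Exp[\kappa*\nu_a]-\delta_0\big\|_1\le1/4.$$
We call $a$ the \emph{multiplier} of the pair.
\end{definition}

Resolving pairs exist at every scale $A$ and in every direction $u$.

\begin{lemma}\label{lem:resolve}
Let $A\ge1$ be an integer with $16R^2A<q$. There is a random nonzero integer $a$ such that:
\begin{enumerate}
\item[(i)] $|a|\le16R^2A$, and $a$ takes each value with probability at most $1/A$;
\item[(ii)] for every $u\in\Z_q^*$, fixed or random and independent of $a$, there is a resolving pair with multiplier $ua$.
\end{enumerate}
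\end{lemma}
\begin{proof}
We first work over $\Z$. Let $A'=16R^2A$. For $c\ne0$, let $U_c$ be the uniform distribution on $\{c,2c,\dots,A'c\}$. Draw $c\sim\nu$.
\begin{itemize}
\item If $c=0$, let $a$ be uniform in $[A']$ and let $\kappa=\delta_0/\nu(0)^2$.
\item If $c\ne0$, let $a=ca'$ with $a'$ uniform in $[A]$, and let $\kappa=-U_c/\nu(0)$.
\end{itemize}
Property (i) holds conditionally on each $c$, and $\|\kappa\|_1\le4R^2$. The average of $\nu_a$ over $a\in[A']$ equals $\nu(0)\delta_0+\sum_{c\ne0}\nu(c)U_c$. Hence
$$\Exp[\kappa*\nu_a]=\delta_0+\frac1{\nu(0)}\sum_{c\ne0}\nu(c)\Exp_{a'\in[A]}\big[U_c-U_c*\nu_{ca'}\big].$$
The distribution $\nu_{ca'}$ is supported on integers $cj$ with $|j|\le RA$. Translating $U_c$ by such an integer changes it by at most $2RA/A'=1/(8R)$ in $\ell_1$ norm. The second term above therefore has norm at most $2R/(8R)=1/4$.

Finally, push $a$ and $\kappa$ forward along the homomorphism $z\mapsto uz\bmod q$. This commutes with convolution and does not increase $\ell_1$ norms. We have $ua\ne0$ because $0<|a|<q$. The case of random $u$ follows by the triangle inequality.
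\end{proof}

The second definition describes functions that rarely decrease along a random step. It is one-sided, so a stable function may drop abruptly on a sparse set.

\begin{definition}
A function $\phi:\Z_q\to[0,\infty)$ is \emph{stable} if there is a resolving pair $(a,\kappa)$ such that, for all $v\in\Z_q$ and all integers $j$ with $0<|j|\le2R$,
\begin{equation}\label{eq:stable}
\Exp\big[(\phi(v)-\phi(v+ja))_+\big]\le\gamma.
\end{equation}
\end{definition}

\subsection{From stability to exact uniformity}

\begin{lemma}\label{lem:exact}
Let $E\subseteq\Z_q$ be nonempty, and suppose that $\one_E$ is a sum of at most three stable functions. Then there is a distribution on pairs $(a,b)\in\Z_q^*\times\Z_q$ under which $ae+b$ is uniform on $E$, for an independent $e\sim\nu$.
\end{lemma}
\begin{proof}
Write $\one_E=\sum_i\phi_i$, and let $(a_i,\kappa_i)$ witness the stability of $\phi_i$.

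\emph{An approximate solution.} Define
$$\mu_i(a,b)=\min_{|e|\le R}\phi_i(b+ae).$$
Fix $v\in\Z_q$ and $|e|\le R$. The minimum defining $\mu_i(a,v-ae)$ ranges over $v$ itself and over $2R$ points $v+ja$ with $0<|j|\le2R$. By Eq.~\eqref{eq:stable},
\begin{equation}\label{eq:mu}
0\le\mu_i(a_i,v-a_ie)\le\phi_i(v)\qquad\text{and}\qquad\Exp\big[\phi_i(v)-\mu_i(a_i,v-a_ie)\big]\le2R\gamma.
\end{equation}
From now on, expectations are over $(a_i,\kappa_i)$ and an independent $e\sim\nu$. Put
$$P(v)=\sum_i\Exp\big[\mu_i(a_i,v-a_ie)\big].$$
By Eq.~\eqref{eq:mu}, $P$ vanishes outside $E$ and $\|\one_E-P\|_\infty\le6R\gamma$.

\emph{Correcting the error.} Let $V$ be the space of real functions on $\Z_q$ that vanish outside $E$, with the norm $\|\cdot\|_\infty$. For $\rho\in V$ define
$$(\mathcal K\rho)(v)=\sum_i\Exp\big[\mu_i(a_i,v-a_ie)\cdot(\kappa_i*\rho)(v-a_ie)\big].$$
By Eq.~\eqref{eq:mu}, the linear map $\mathcal K$ sends $V$ to $V$. Replace each factor $\mu_i(a_i,v-a_ie)$ by $\phi_i(v)$. This changes the value by at most $3\cdot2R\gamma\cdot4R^2\|\rho\|_\infty\le\|\rho\|_\infty/4$, and the result is
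$$\sum_i\phi_i(v)\cdot\big(\Exp[\kappa_i*\nu_{a_i}]*\rho\big)(v).$$
Since each pair is resolving, this is within $\|\rho\|_\infty/4$ of $\one_E(v)\rho(v)=\rho(v)$. Thus $\|\mathcal K-I\|\le1/2$ on $V$, so $\mathcal K$ is invertible and $\|\mathcal K^{-1}\|\le2$. Choose
$$\rho=\mathcal K^{-1}(\one_E-P).$$
Then $\|\rho\|_\infty\le12R\gamma$, and so $\|\kappa_i*\rho\|_\infty\le48R^3\gamma<1$ always.

\emph{The weights.} For $(a,b)\in\Z_q^*\times\Z_q$ let
$$W(a,b)=\sum_i\Exp\Big[\one\{a_i=a\}\cdot\mu_i(a,b)\cdot\big(1+(\kappa_i*\rho)(b)\big)\Big].$$
These weights are nonnegative by the last bound. For every $v\in\Z_q$,
\begin{equation}\label{eq:lp}
\sum_{a,b}W(a,b)\Pr_{e\sim\nu}[ae+b=v]=P(v)+(\mathcal K\rho)(v)=\one_E(v).
\end{equation}
Summing over $v$ shows that the total weight is $|E|$. Hence $W/|E|$ is the required distribution.
\end{proof}

\subsection{The rounding set}
Let $D=10^4R^6$. We will use that
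\begin{equation}\label{eq:D}
q\ge D^6,\qquad 32R^3/D=0.32\gamma,\qquad 1/D\le\gamma/100.
\end{equation}
Represent $\Z_q$ by the integers in $[-2D^5,\,q-2D^5)$. Let $L$ be the largest multiple of $D^3$ that is at most $q-4D^5$. Let $\operatorname{dist}(v)$ be the distance from the integer $v$ to the interval $[0,L]$. A \emph{stripe} is the set of integers within distance $D$ of a given multiple of $D^3$, and $S$ is the set of representatives that lie in some stripe. We define
$$F=\{v:\operatorname{dist}(v)>0\}\cup S.$$
Clearly $0\in F$. At most $5D^5\le5q/D$ representatives lie outside $[0,L]$. At most $(L/D^3+1)(2D+1)\le q/D$ points of $[0,L]$ lie in $S$. Hence
\begin{equation}\label{eq:size}
|F|\le6q/D\le q/(2R).
\end{equation}

\begin{claim}\label{cl:zero}
The indicator of $\Z_q\setminus F$ is stable.
\end{claim}
\begin{proof}
Apply Lemma~\ref{lem:resolve} with $A=1$ and $u$ uniform in $\Z_q^*$. Then $v+jua$ is uniform on $\Z_q\setminus\{v\}$. It lies in $F$ with probability at most $|F|/(q-1)\le7/D\le\gamma$.
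\end{proof}

\begin{claim}\label{cl:one}
The indicator of $F$ is a sum of three stable functions.
\end{claim}
\begin{proof}
For $i\in\{1,3,5\}$ define the ramp
$$r_i(v)=\min\{1,\ \operatorname{dist}(v)/D^i\},$$
and let $\theta=1-r_5$. Each ramp equals $1$ at both ends of the range of representatives, so $r_i$ is $D^{-i}$-Lipschitz on the cycle $\Z_q$. Put
$$\phi_1=r_1-r_3,\qquad\phi_2=r_3\cdot(1-\theta\one_S),\qquad\phi_3=(1-r_1+r_3\theta)\cdot\one_S.$$
These functions are nonnegative, and their sum is $r_1+(1-r_1)\one_S$. If $\operatorname{dist}(v)=0$, the sum is $\one_S(v)$. If $\operatorname{dist}(v)\ge D$, it is $1$. If $0<\operatorname{dist}(v)<D$, then $v\in S$, because $0$ and $L$ are multiples of $D^3$, and the sum is again $1$. So the sum is $\one_F$.

It remains to verify Eq.~\eqref{eq:stable}. Fix $v$ and $0<|j|\le2R$. In each case we apply Lemma~\ref{lem:resolve} and write $v'=v+jua$. Note that $|ja|\le32R^3A$.

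\medskip\noindent\emph{(1) Short steps for $\phi_1$.} Take $A=1$ and $u=1$. The function $\phi_1$ is $(2/D)$-Lipschitz, so $|\phi_1(v)-\phi_1(v')|\le64R^3/D\le\gamma$.

\medskip\noindent\emph{(2) Medium steps for $\phi_2$.} Take $A=D^2$ and $u=1$. We have $\phi_2\le r_3$ everywhere, with equality outside $S$. Therefore
$$(\phi_2(v)-\phi_2(v'))_+\le|r_3(v)-r_3(v')|+\one_S(v').$$
The first term is at most $32R^3D^2/D^3=0.32\gamma$. The point $v'$ lies in a fixed arc around $v$ with fewer than $D^3/2$ points. This arc consists of at most two intervals of representatives, and each of them meets at most one stripe. So the arc contains at most $2(2D+1)\le6D$ points of $S$. Each point is hit with probability at most $1/D^2$. The expectation is thus at most $0.32\gamma+6/D\le\gamma$.

\medskip\noindent\emph{(3) Steps between stripes for $\phi_3$.} Take $A=D$ and $u=D^3$. If $v\notin S$ or $\operatorname{dist}(v)\ge D^5$, then $\phi_3(v)=0$ and there is nothing to prove. Otherwise $-D^5<v<L+D^5$. Since $|jua|\le32R^3D^4<D^5$, the integer $v'$ is itself a representative. It is congruent to $v$ modulo $D^3$, so $v'\in S$.

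Call a representative $z$ \emph{exceptional} if $0<\operatorname{dist}(z)<D^3$. At the points of $S$ that are not exceptional, $\phi_3=\theta$. At exceptional points, $\phi_3\le1\le\theta+D^{-2}$. Hence
$$(\phi_3(v)-\phi_3(v'))_+\le D^{-2}+|\theta(v)-\theta(v')|+\one\{v'\text{ is exceptional}\}.$$
The middle term is at most $32R^3D^4/D^5=0.32\gamma$. A residue class modulo $D^3$ contains at most two exceptional points, and each is hit with probability at most $1/D$. The expectation is thus at most $D^{-2}+0.32\gamma+2/D\le\gamma$.
\end{proof}

\subsection{Overall correctness and complexity}
\begin{proof}[Proof of Theorem~\ref{thm:round}]
The bound on $|F|$ is Eq.~\eqref{eq:size}. Claims~\ref{cl:zero} and~\ref{cl:one}, together with Lemma~\ref{lem:exact}, give $W_0$ and $W_1$. To compute them, equate the two outer expressions in Eq.~\eqref{eq:lp}. This gives a feasible linear program with $q$ equations in fewer than $q^2$ nonnegative variables.
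\end{proof}

We use the theorem through the following procedure, where $p=|F|/q$.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textbf{Algorithm 1: From a noisy relation to a noise-free example}\\[1mm]
\textbf{Input:} a vector $x=(x_0,x')\in\Z_q\times\Z_q^N$.\\
1. Draw $y\sim\mathrm{Bernoulli}(p)$, and then draw $(a,b)\sim W_y$.\\
2. Return the vector $\widetilde x=(ax_0+b,\ ax')$ with label $y$.}}
\end{center}

\begin{corollary}\label{cor:alg}
Let $z\in\Z_q^N$ and $\Sigma(x)=x_0+\langle z,x'\rangle$.
\begin{enumerate}
\item[(i)] If $x'$ is uniform and $\Sigma(x)\sim\nu$ is independent of $x'$, then $\widetilde x$ is uniform and $y=\one_F(\Sigma(\widetilde x))$.
\item[(ii)] If $x$ is uniform, then $\widetilde x$ is uniform and independent of $y$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), put $e=\Sigma(x)$, so that $\Sigma(\widetilde x)=ae+b$. Given $y$, this value is uniform on $F_y$. Hence it is uniform on $\Z_q$ overall, and $y=\one_F(\Sigma(\widetilde x))$. The vector $ax'$ is uniform given $(y,a,b,e)$. Since $\widetilde x\mapsto(\Sigma(\widetilde x),ax')$ is a bijection, $\widetilde x$ is uniform. For (ii), the map $x\mapsto\widetilde x$ is a bijection for every $(a,b)$.
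\end{proof}

\section{Hardness of learning}
We now hide a short sum among many variables, round it, and compute the result by a small circuit. The parameters $m,q,\chi$ are as in Section~\ref{sec:lwe}.

\subsection{Rounded sparse sums}
Let $1\le k<m$, and let $M$ be an integer with
\begin{equation}\label{eq:entropy}
M^k\ge q^{2m}.
\end{equation}
Put $N=kM$, and note that $N\ge q^2\ge2m$. Index the coordinates of $x\in\Z_q^{N+1}$ by $0$ and by the pairs $(i,j)\in[k]\times[M]$. For $\pi\in[M]^k$ define
$$\Sigma_\pi(x)=x_0+\sum_{i=1}^kx_{i,\pi_i}.$$
Let $\nu$ be the distribution of a sum of $k+1$ independent samples of $\chi$, and let $R=2(k+1)m^2\le2m^3$. Then $\nu$ is supported on $R+1$ consecutive integers, and $(10R)^{36}\le m^{110}\le q$ for large $m$. Let $F$ be the set from Theorem~\ref{thm:round}. Its density $p$ satisfies $1/q\le p\le1/m^2$.

\begin{theorem}\label{thm:sparse}
Let $t\le2^{3m}$. Suppose that a time-$T$ algorithm has advantage at least $1/4$ in distinguishing the following two inputs:
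\begin{itemize}
\item $t$ independent pairs $(x,\one_F(\Sigma_\pi(x)))$ with $x$ uniform, for one uniformly random $\pi$;
\item $t$ independent pairs $(x,y)$ with $x$ uniform and $y\sim\mathrm{Bernoulli}(p)$ independent of $x$.
\end{itemize}
Then $\LWE_m$ can be solved in time $\poly(T,t,M,m)$.
\end{theorem}

We need the fact that $\LWE$ stays hard when one linear function of the noise is revealed. The argument is that of~\cite{AP}, and we repeat it for completeness. Below, $C\in\Z_q^{N\times m}$, $w\in\Z_q^m$ and $u\in\Z_q^N$ are uniform, and $e\sim\chi^N$.

\begin{lemma}\label{lem:hint}
Let $z\in\Z_q^N$ be known. An algorithm that distinguishes $(C,Cw+e,\langle z,e\rangle)$ from $(C,u,\langle z,e\rangle)$ with advantage $\Delta$ can be turned, with $\poly(N,\log q)$ extra time, into one that distinguishes $(C,Cw+e)$ from $(C,u)$ with advantage $\Delta/q\pm O(q^{-m})$.
\end{lemma}
\begin{proof}
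We pass to parity-check matrices. Let $H\in\Z_q^{(N-m)\times N}$ be uniform. Both $C$ and $H$ have full rank except with probability $O(q^{-m})$. Given $(C,x)$, we can choose a random matrix $H$ whose kernel is the column span of $C$, and output $(H,Hx)$. Conversely, given $(H,\sigma)$, we can choose a random basis $C$ of $\ker H$ and a random solution $x$ of $Hx=\sigma$. Up to statistical distance $O(q^{-m})$, and jointly with $e$, these maps exchange $(C,Cw+e)$ with $(H,He)$ and uniform pairs with uniform pairs. It is therefore enough to prove the claim for pairs $(H,\sigma)$.

Given $(H,\sigma)$, draw $v\in\Z_q^{N-m}$ and $\eta\in\Z_q$ uniformly. Run the given algorithm on
$$(H',\sigma',\eta)=(H-vz^{\top},\ \sigma-\eta v,\ \eta).$$
The matrix $H'$ is uniform and independent of $(v,\eta,e)$. If $\sigma$ is uniform, then $\sigma'$ is uniform given $(H',\eta,e)$. If $\sigma=He$, then
$$\sigma'=H'e+(\langle z,e\rangle-\eta)v.$$
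When $\eta\ne\langle z,e\rangle$, this is also uniform given $(H',\eta,e)$, so the two cases agree. The event $\eta=\langle z,e\rangle$ has probability $1/q$ and is independent of $(H',e)$. On this event the algorithm sees $(H',H'e,\langle z,e\rangle)$ in one case and $(H',\text{uniform},\langle z,e\rangle)$ in the other. Its advantage is thus multiplied by exactly $1/q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $z\in\{0,1\}^N$ be the indicator vector of $\{(i,\pi_i):i\in[k]\}$. We define four distributions on $t$ vectors $(x_0,x')$. The tuple $\pi$, the matrix $C$ and a vector $c_0\in\Z_q^m$ are uniform and are shared by all $t$ vectors. The variables $u,w,e$ and $e_0\sim\chi$ are drawn afresh for each vector.
\begin{align*}
\mathcal G_0:&\quad x'=u, && x_0=-\langle z,x'\rangle+\langle z,e\rangle+e_0;\\
\mathcal G_1:&\quad x'=Cw+e, && x_0=-\langle z,x'\rangle+\langle z,e\rangle+e_0=\langle-C^\top z,w\rangle+e_0;\\
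\mathcal G_2:&\quad x'=Cw+e, && x_0=\langle c_0,w\rangle+e_0;\\
\mathcal G_3:&\quad x'=u, && x_0\text{ uniform and independent of }x'.
\end{align*}
In $\mathcal G_0$, the value $\Sigma_\pi(x)=\langle z,e\rangle+e_0$ has distribution $\nu$ and is independent of $x'$. By Corollary~\ref{cor:alg}, Algorithm~1 maps $\mathcal G_0$ and $\mathcal G_3$ to the two inputs in the theorem. We implement its random choices to within statistical distance $2^{-4m}$ per call. This gives an algorithm that distinguishes $\mathcal G_0$ from $\mathcal G_3$ with advantage at least $1/4-o(1)$.

For $\pi\ne\pi'$, the corresponding vectors satisfy $\Pr_C[C^\top z=C^\top z']=q^{-m}$. By the leftover hash lemma~\cite{HILL} and Eq.~\eqref{eq:entropy}, the pair $(C,-C^\top z)$ is within statistical distance $\frac12\sqrt{q^m/M^k}\le q^{-m/2}$ of $(C,c_0)$. The distribution $\mathcal G_1$ depends on $\pi$ only through $C^\top z$, so $\mathcal G_1$ and $\mathcal G_2$ are equally close. Our algorithm therefore has advantage at least $1/10$ on the pair $(\mathcal G_0,\mathcal G_1)$ or on the pair $(\mathcal G_2,\mathcal G_3)$.

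In either case, change the $t$ vectors one at a time and place a challenge at a uniformly random position. The other vectors can be generated from the matrix in the challenge.

In the first case we choose $\pi$ ourselves. The challenge is a triple $(C,x',\langle z,e\rangle)$, from which we compute $x_0$. Lemma~\ref{lem:hint}, averaged over $\pi$, gives an $\LWE$ distinguisher whose advantage is at least $1/(10tq)-O(q^{-m})\ge1/(20tq)$ in absolute value. In the second case the challenge consists of $N+1$ ordinary $\LWE$ samples, and the advantage is at least $1/(10t)$.

Finally, run the test of Fact~\ref{fact:amp} with each of the two distinguishers, and report an $\LWE$ source if either test detects one.
\end{proof}

\subsection{PAC learning depth-$d$ circuits}

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $0<\varepsilon<1/2$. There are constants $c,C>0$ such that the following holds for all large $n$ and all $(\log n)^C\le s\le n$. Let
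$$m_0=c\cdot\frac{\log n}{\log\log n}\cdot\Big(\frac{\log s}{\log\log n}\Big)^{d-1},$$
and let $m$ be an integer in $[m_0/2,m_0]$. If $\AC^0_d(n,s)$ can be $\varepsilon$-learned from classical examples in time $T\le2^m$, then $\LWE_m$ can be solved in time $\poly(T)$. In particular, under Assumption~\ref{ass}, every such learner needs time $2^{\Omega(m_0^\beta)}$.
\end{theorem}
Result~\ref{res:main} is the case $s=n$ and $\beta=1$.

\subsubsection{Circuits for rounded sums}
We encode an element of $\Z_q$ by a block of $\ell=4m$ bits. Read the block as an integer $X\in[0,2^\ell)$ and let $\val(X)=\lfloor qX/2^\ell\rfloor$. Each set $\val^{-1}(v)$ is an interval of $2^\ell/q\pm1$ integers. This has two consequences. First, $\val^{-1}(v)$ is a union of at most $2\ell$ dyadic intervals, each of which is a subcube. Second, a random preimage of a uniform $v\in\Z_q$ is within statistical distance $q2^{-\ell}$ of a uniform block.

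The next lemma is the usual construction of constant-depth circuits for parity, applied to sums in $\Z_q$.

\begin{lemma}\label{lem:circuit}
Let $j\ge1$ be fixed and let $g\ge2$. Every Boolean function of $\val(X_1)+\dots+\val(X_{g^j})\bmod q$ has a circuit of depth $j+1$ and size $m^{O(g)}$. The top gate can be chosen to be either $\OR$ or $\AND$.
\end{lemma}
\begin{proof}
These functions are closed under negation, so by De Morgan's laws it suffices to obtain a top $\OR$ gate. For $j=1$, choose an accepted tuple of values and one subcube for each value. This gives a $\DNF$ with at most $(2\ell q)^g=m^{O(g)}$ terms.

For $j>1$, split the blocks into $g$ groups of $g^{j-1}$ blocks. Take an $\OR$ over the at most $q^g$ accepted tuples of group sums. Each tuple is verified by an $\AND$ of $g$ circuits of depth $j$. By induction these circuits can have top $\AND$ gates, which we merge. The depth is $j+1$, and the size grows by a factor $O(gq^g)=m^{O(g)}$.
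\end{proof}

\subsubsection{The reduction}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parameters.} We have $m\le\log^dn$, so $\log m$ and $\log q$ are $O(\log\log n)$. Set
$$g=\Big\lfloor\frac{c_1\log s}{\log\log n}\Big\rfloor,\qquad k=g^{d-1}-1,\qquad M=\lfloor\sqrt n\rfloor.$$
Choose $c_1>0$ small enough that $q$ times the size bound of Lemma~\ref{lem:circuit}, for $j=d-1$, is at most $s$. Then choose $C$ large enough that $g\ge2$. We have
$$k\log M=\Omega\big((\log s/\log\log n)^{d-1}\log n\big),$$
so Eq.~\eqref{eq:entropy} holds if $c$ is small enough. Also $1\le k<m$ for large $n$, because $\log n/\log\log n\to\infty$.

\emph{The target.} Let $J\le q$ be the least integer with $(1-p)^J\le1/2$. The input consists of the encodings of $J$ vectors $x^{(1)},\dots,x^{(J)}\in\Z_q^{N+1}$, and the target is
$$f_\pi=\bigvee_{i=1}^J\one_F\big(\Sigma_\pi(x^{(i)})\big).$$
The encodings use $J(N+1)\ell\le4m^2q\sqrt n\le n$ bits, and we pad them with irrelevant bits. Each $\Sigma_\pi$ is a sum of $k+1=g^{d-1}$ values. By Lemma~\ref{lem:circuit}, after merging the top $\OR$ gates, $f_\pi\in\AC^0_d(n,s)$.

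\emph{The distinguisher.} We are given pairs as in Theorem~\ref{thm:sparse}. To form one example, take $J$ pairs, replace each element of $\Z_q$ by a random preimage under $\val$, pad with random bits, and take the $\OR$ of the $J$ labels. Run the learner for at most $T$ steps on such examples. Test its hypothesis on $O_\varepsilon(1)$ further examples, and accept if the empirical error is below $(\varepsilon+1/2)/2$. This uses $t=O(qT)\le2^{3m}$ pairs.

Suppose the labels are $\one_F(\Sigma_\pi(x))$. Then all our examples together are within statistical distance $O(Tn\,q2^{-\ell})=o(1)$ of uniform examples for $f_\pi$, since $n\le T\le2^m$. With a large enough test sample, we accept with probability at least $0.6$.

Suppose instead that the labels are independent. Then the label of each example is independent of its input, and it equals $1$ with probability $1-(1-p)^J\in[1/2,1/2+p]$. Every hypothesis has error at least $1/2-p=1/2-o(1)$, so we accept with probability at most $0.1$.

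Theorem~\ref{thm:sparse} now solves $\LWE_m$ in time $\poly(T,t,M,m)=\poly(T)$. For the last assertion, a learner has either $T>2^m$ or $\poly(T)\ge2^{\Omega(m^\beta)}$.
\end{proof}

The reduction is classical and uses the learner as a black box. If the learner is a quantum algorithm that receives classical examples, we obtain a quantum algorithm for $\LWE_m$.

\subsection{Agnostic learning DNFs}
The same functions show that the running time $n^{O(\log s\log(1/\varepsilon))}$ of polynomial regression~\cite{KKMS} is nearly optimal for $s=n$.

\begin{theorem}\label{thm:agn}
There is a constant $C$ such that the following holds under Assumption~\ref{ass} with $\beta=1$. If $s$ and $1/\varepsilon$ lie in $[(\log n)^C,n]$, then agnostically learning $s$-term $\DNF$s to excess error $\varepsilon$ from uniform classical examples requires time
$$\exp\Big(\Omega\Big(\frac{\log n\cdot\log s\cdot\log(1/\varepsilon)}{(\log\log n)^3}\Big)\Big).$$
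\end{theorem}
\begin{proof}
Set
$$g_1=\Big\lfloor\frac{c_1\log(1/\varepsilon)}{\log\log n}\Big\rfloor,\quad g_2=\Big\lfloor\frac{c_1\log s}{\log\log n}\Big\rfloor,\quad k=g_1g_2-1,\quad M=\lfloor\sqrt n\rfloor,\quad m=\Big\lfloor\frac{c\,g_1g_2\log n}{\log\log n}\Big\rfloor.$$
As before, $\log q=O(\log\log n)$. We can therefore choose $c_1,C,c$ so that $g_1,g_2\ge2$, Eq.~\eqref{eq:entropy} holds, $q^{-g_1}\ge2\varepsilon$, and $g_1(2\ell q)^{g_2}\le s$. Again $k<m$ for large $n$. Suppose there is a learner with running time $T\le2^m$.

Encode each pair $(x,y)$ of Theorem~\ref{thm:sparse} in bits, and give it to the learner with label $1-y$. If $y$ is independent of $x$, every hypothesis has error at least $p$.

Suppose instead that $y=\one_F(\Sigma_\pi(x))$. Split the $k+1$ summands into $g_1$ groups of size $g_2$, and let $h^*$ indicate that some group sum is nonzero. By the first step in the proof of Lemma~\ref{lem:circuit}, $h^*$ is an $s$-term $\DNF$. Since $0\in F$, it errs exactly when $\Sigma_\pi(x)\in F$ and some group sum is nonzero. For uniform $x$ this has probability $p-q^{-g_1}\le p-2\varepsilon$. The encoding changes this probability by $o(\varepsilon)$, so with probability $2/3-o(1)$ the learner outputs a hypothesis of error at most $p-\varepsilon/2$.

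We tell the two cases apart using $O(1/\varepsilon^2)$ further examples. In total we use $O(T^2)\le2^{3m}$ pairs, and the total encoding error is $O(T^2n\,q2^{-\ell})=o(1)$. Theorem~\ref{thm:sparse} solves $\LWE_m$ in time $\poly(T)$, so $T\ge2^{\Omega(m)}$.
\end{proof}

\section{Relating classical and quantum examples}\label{sec:relate}
It remains to compare our lower bound with the cost of learning from quantum examples. The upper bound is a standard consequence of the following theorem of Tal, in which functions take values in $\{-1,1\}$.

\begin{fact}[\cite{Tal}]\label{fact:tal}
Fix $d\ge2$ and $\varepsilon>0$. For every $f\in\AC^0_d(n,s)$, all but $\varepsilon$ of the Fourier weight of $f$ lies on a set of $2^{O(\log^{d-1}s\cdot\log\log s)}$ coefficients.
\end{fact}

\begin{theorem}
Fix $d\ge2$ and $0<\varepsilon<1/2$.
\begin{enumerate}
\item[(i)] The class $\AC^0_d(n,n)$ can be $\varepsilon$-learned from quantum examples in time $T_Q=2^{O(\log^{d-1}n\cdot\log\log n)}$.
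\item[(ii)] If it can be $\varepsilon$-learned from classical examples in time $2^{O(\log^{d-1}n\cdot\log\log n)}$, then $\LWE_m$ can be solved in time $2^{O(m^{1-1/d}\log^dm)}$.
\item[(iii)] Under Assumption~\ref{ass} with $\beta>1-1/d$, every $\varepsilon$-learner that uses classical examples needs time $T_Q^{\omega(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), a quantum example yields, with probability $1/2$, a sample from the distribution $\{\widehat f(\alpha)^2\}_\alpha$~\cite{BJ}. Let $Q$ be the bound of Fact~\ref{fact:tal} for error $\varepsilon/4$. The coefficients with $\widehat f(\alpha)^2<\varepsilon/(4Q)$ have total weight at most $\varepsilon/2$. There are at most $4Q/\varepsilon$ other coefficients, and with probability $0.9$ all of them appear among $O(Q\log Q)$ samples. Estimating the sampled coefficients from measured examples gives a polynomial within squared distance $\varepsilon$ of $f$. Its sign has error at most $\varepsilon$, and the total time is $\poly(n,Q)$.

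For (ii), given $m$, choose $n=s=2^{\Theta(m^{1/d}\log m)}$ so that $m\in[m_0/2,m_0]$ in Theorem~\ref{thm:main}. The learner then runs in time $2^{O(m^{1-1/d}\log^dm)}\le2^m$, and the theorem applies.

For (iii), Theorem~\ref{thm:main} gives the lower bound $\exp(\Omega((\log n/\log\log n)^{\beta d}))$, and $\beta d>d-1$.
\end{proof}
Part (ii) with $d=3$ and part (iii) together give Result~\ref{res:sep}.

\begin{thebibliography}{99}
\small
\bibitem{AP} J.~Alperin-Sheriff and C.~Peikert. Circular and KDM security for identity-based encryption. PKC, 2012.
\bibitem{AKPW} J.~Alwen, S.~Krenn, K.~Pietrzak and D.~Wichs. Learning with rounding, revisited. CRYPTO, 2013.
\bibitem{AR} B.~Applebaum and P.~Raykov. Fast pseudorandom functions based on expander graphs. TCC, 2016.
\bibitem{ADGO} S.~Arunachalam, A.~Dutt, A.~Gheorghiu and M.~de Oliveira. Learning depth-3 circuits via quantum agnostic boosting. arXiv preprint, September 2025.
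\bibitem{AGS} S.~Arunachalam, A.~B.~Grilo and A.~Sundaram. Quantum hardness of learning shallow classical circuits. \emph{SIAM J. Comput.}, 2021.
\bibitem{BPR} A.~Banerjee, C.~Peikert and A.~Rosen. Pseudorandom functions and lattices. EUROCRYPT, 2012.
\bibitem{BFJKMR} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
\bibitem{BFKL} A.~Blum, M.~Furst, M.~Kearns and R.~Lipton. Cryptographic primitives based on hard learning problems. CRYPTO, 1993.
\bibitem{BGMRR} A.~Bogdanov, S.~Guo, D.~Masny, S.~Richelson and A.~Rosen. On the hardness of learning with rounding over small modulus. TCC, 2016.
\bibitem{Bop} R.~Boppana. The average sensitivity of bounded-depth circuits. \emph{Inform. Process. Lett.}, 1997.
\bibitem{BJ} N.~Bshouty and J.~Jackson. Learning DNF over the uniform distribution using a quantum example oracle. COLT, 1995.
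\bibitem{CFPS} X.~Chen, A.~Fatehpuria, S.~Patel and R.~Servedio. Learning depth-3 circuits with polynomial savings. arXiv:2609.18166, 2026.
\bibitem{DV} A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
\bibitem{EH} A.~Ehrenfeucht and D.~Haussler. Learning decision trees from random examples. \emph{Inform. and Comput.}, 1989.
\bibitem{GKPV} S.~Goldwasser, Y.~Kalai, C.~Peikert and V.~Vaikuntanathan. Robustness of the learning with errors assumption. ICS, 2010.
\bibitem{GVV} A.~Gupte, N.~Vafa and V.~Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. FOCS, 2022.
\bibitem{HILL} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 1999.
\bibitem{KKMS} A.~Kalai, A.~Klivans, Y.~Mansour and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
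\bibitem{Kha} M.~Kharitonov. Cryptographic hardness of distribution-specific learning. STOC, 1993.
\bibitem{KM} E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM J. Comput.}, 1993.
\bibitem{LMN} N.~Linial, Y.~Mansour and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM}, 1993.
\bibitem{Qia} C.~Qian. Information loss is all you need: $\mathsf{TC}^0$ pseudorandomness from worst-case lattices. arXiv:2611.05136, 2026.
\bibitem{Reg} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 2009.
\bibitem{Tal} A.~Tal. Tight bounds on the Fourier spectrum of $\AC^0$. CCC, 2017.
\bibitem{Var} G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
\end{thebibliography}

\end{document}
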